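\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Q}{\textit{Q.E.D.}}
\DeclareMathOperator{\aex}{ae}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\spread}{spread}
\DeclareMathOperator{\High}{High}
\DeclareMathOperator{\Low}{Low}
\title{Lipschitz Learning in General Norms:\\
A $(\log n)^{2/3-o(1)}$ Lower Bound for Extension from $n$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Ahn and Wang showed that a Lipschitz condition characterizes the sets of signals that a robust hypothesis can recover from their observations. We ask how robust the hypothesis can be when signals and observations are measured in arbitrary norms. For $n$ training signals this is the Lipschitz extension problem of Johnson, Lindenstrauss and Schechtman. The published bounds on the worst loss in the Lipschitz constant are of order $\sqrt{\log n}$ from below and $\log n/\log\log n$ from above, and the exponent $1/2$ dates from 1984. We prove that the loss is at least $(\log n)^{2/3}/(\log\log n)^6$. This holds for a linear observation operator that is an exact isometry on the training set, and for hypotheses that fit the training set only approximately.
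\end{abstract}

\section{Introduction}

A learned recovery algorithm is a map from observations to signals, and its Lipschitz constant measures how much it can amplify a perturbation of its input. Jiang, Ahn and Wang \cite{JAW} proved that a set of signals can be recovered by a Lipschitz hypothesis exactly when the observation operator has a Lipschitz inverse on that set. Their proof starts by fitting a Lipschitz hypothesis to a finite training set. With Euclidean norms this step costs nothing: by Kirszbraun's theorem \cite{Kir}, the hypothesis can have the same Lipschitz constant as the inverse.

Other norms are often more appropriate. Noise may be bounded entry by entry, and reconstruction error may be measured by total variation or by transportation cost. The question of this paper is how much robustness can then be lost in passing from $n$ training signals to a hypothesis defined on all observations. The worst loss is the absolute extendability constant $\aex(n)$, for which the published bounds \cite{NR,LN} are
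\begin{equation}
c\sqrt{\log n}\ \leq\ \aex(n)\ \leq\ C\,\frac{\log n}{\log\log n}.
\label{known}
\end{equation}
Determining its growth is described as a major open problem in \cite{NR,NaorRen}, and Naor and Rabani ask for an improvement of either side of \eqref{known}. We prove that, for all large $n$,
\begin{equation}
\aex(n)\ \geq\ \frac{(\log n)^{2/3}}{(\log\log n)^{6}}.
\label{main}
\end{equation}

Thus $\sqrt{\log n}$ is not the right order of growth. That order is an upper bound whenever one of the two norms is Euclidean, and it is also the most that the classical reduction to linear projections can give (see Section~\ref{comparison}). We do not determine the exponent of $\log n$, which remains between $2/3$ and $1$.

The proofs are collected in the Appendix. Logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

\section{Related Work}

Johnson and Lindenstrauss \cite{JL} proved a lower bound of order $\sqrt{\log n/\log\log n}$ on $\aex(n)$. Johnson, Lindenstrauss and Schechtman \cite{JLS} proved the upper bound $O(\log n)$. The two sides of \eqref{known} are due to Naor and Rabani \cite{NR} and to Lee and Naor \cite{LN}. The relevance of such extension theorems to stable recovery in Banach spaces is discussed in \cite{CDPW}.

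Our reduction in Property~1 attaches a pendant edge to every point of a metric space and uses the transportation norm as the target. It is the reduction of \cite{NR}, which was inspired by work on the $0$-extension problem \cite{CKR}. For $0$-extension, Schwartz and Tur \cite{ST} passed the square-root barrier by coupling expanders at two length scales, and Chen and Zhu \cite{CZ} reached the exponent $1-\varepsilon$ with towers of expanders. We also use a tower of graphs with increasing edge lengths. However, their lower bounds concern maps that send each point to a single terminal. A Banach-space-valued hypothesis may average terminals, even with negative weights, and averaging is precisely what gives the cheap fractional solution in \cite{CZ}. Our space has to defeat every such average.

The terminology of lamps comes from lamplighter graphs. The splicing of predictors in Lemma~3 is the device of ``specialists'' from online learning \cite{FSSW}, used here inside a fixed point argument.

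\section{Lipschitz Learning in General Norms}

\textbf{Problem Definition.}
The signal space $\R^N$ and the observation space $\R^M$ each carry a norm. An operator $A:\R^N\to\R^M$ and a finite training set $\Omega\subseteq\R^N$ are given. We seek a hypothesis $G:\R^M\to\R^N$ with small Lipschitz constant such that $G(Ax)$ equals, or is close to, $x$ for every $x\in\Omega$.

\textbf{Definition 1} \cite{JAW}\textbf{.}
The set $\Omega$ is $(A^{-1},\omega)$-Lipschitz if $\|x-x'\|\leq\omega\|Ax-Ax'\|$ for all $x,x'\in\Omega$.

\textbf{Definition 2.}
$\aex(n)$ is the infimum of the numbers $L$ with the following property: every $1$-Lipschitz map from a set of at most $n$ points of a metric space into a Banach space has an $L$-Lipschitz extension to the whole metric space.

An $(A^{-1},\omega)$-Lipschitz set of $n$ signals is therefore fitted by an $L$-Lipschitz hypothesis for every $L>\omega\aex(n)$. For lower bounds it is convenient to replace hypotheses by signed averages. Let $(X,\rho)$ be a finite metric space and $r>0$. For $g:X\to\R$, put
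\[
\|g\|_r\triangleq\max_{v\neq v'}\frac{|g(v)-g(v')|}{\rho(v,v')+2r}.
\]
For a signed measure $\mu$ on $X$, write $\mu(g)=\sum_v\mu(\{v\})g(v)$.

\textbf{Definition 3.}
An $(L,r)$-smoothing of $X$ is a family $(\mu_u)_{u\in X}$ of signed measures of total mass one such that, for all $u,u'$ and $g$,
\begin{equation}
|\mu_u(g)-\mu_{u'}(g)|\leq L\rho(u,u')\|g\|_r,
\qquad
|\mu_u(g)-g(u)|\leq Lr\|g\|_r .
\label{smooth}
\end{equation}
Since $\|g\|_r\leq\|g\|_\infty/r$, the second inequality implies
\begin{equation}
|\mu_u(g)|\leq(1+L)\|g\|_\infty .
\label{tv}
\end{equation}

\textbf{Property 1.}
Given $(X,\rho)$ and $r$, there are a normed space $\R^N$, a linear operator $A:\R^N\to\ell_\infty^M$ of norm at most one, and signals $(x_u)_{u\in X}$ with
\[
\|x_u-x_v\|=\|Ax_u-Ax_v\|_\infty=\rho(u,v)+2r\quad\text{for }u\neq v,
\]
such that the following holds. If an $L$-Lipschitz hypothesis satisfies $\|G(Ax_u)-x_u\|\leq3r$ for all $u$, then $X$ has an $(L+3,r)$-smoothing.

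The next definition describes sets of pairs on which a smoothing cannot place much mass. Let $\cS$ be an indexed family of $d$ involutions of $X$. For $\cR\subseteq X\times X$, write $\cR_u=\{v:(u,v)\in\cR\}$. The distance to the empty set is infinite.

\textbf{Definition 4.}
The set $\cR$ is $(\cS,q,\delta)$-transient if there are sets $Y(u,s)\subseteq X$, for $u\in X$ and $s\in\cS$, such that

\quad (T1) if $(u,v)\in\cR$, then $v\in Y(su,s)$ for all but at most $q$ of the $s\in\cS$;

\quad (T2) for all $u,v\in X$, we have $\rho(v,Y(u,s))\leq\delta$ for at most $q$ of the $s\in\cS$.

In words, after a typical move from $u$, the point $v$ determines the way back up to $q$ candidates, even if $v$ is displaced by $\delta$. A union of $t$ such sets is $(\cS,tq,\delta)$-transient, as one sees by taking unions of the sets $Y(u,s)$.

\textbf{Example.}
Let $X$ be a $d$-regular graph of girth greater than $2t+2$, with a proper $d$-coloring of its edges. Each color defines an involution. The pairs at distance at most $t$ form an $(\cS,1,0)$-transient set, with
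\[
Y(u,s)=\{v:\rho(su,v)<\rho(u,v)\leq t+1\}.
\]
Indeed, if $\rho(u,v)\leq t$, at most one move from $u$ fails to increase the distance to $v$. If $\rho(u,v)\leq t+1$, at most one move decreases it. Otherwise there would be a cycle of length at most $2t+2$.

\textbf{Property 2.}
Let $(\mu_u)$ be an $(L,r)$-smoothing. Let $\cR$ be $(\cS,q,2\delta)$-transient, where $\rho(u,su)\leq\ell$ for all $u\in X$ and $s\in\cS$. Let $g_u:X\to[0,1]$ vanish at every $v$ with $\rho(v,\cR_u)>\delta$. Then, for $u$ uniform in $X$:

\quad (i) if $\delta>0$ and every $g_u$ is $(C/\delta)$-Lipschitz,
\[
|\E_u\,\mu_u(g_u)|\leq (C+1)L\ell/\delta+2(1+L)q/d;
\]

\quad (ii) if $\delta=0$,
\[
|\E_u\,\mu_u(g_u)|\leq L\ell/(2r)+2(1+L)q/d .
\]

\section{A Lower Bound for Signal Recovery}

\textbf{Theorem 1.}
\textit{For every sufficiently large $n$ there are a normed space $\R^N$, a linear operator $A:\R^N\to\ell_\infty^M$ of norm one, and a set $\Omega\subseteq\R^N$ with $2\leq|\Omega|\leq n$, such that}

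\quad\textit{(i) $\|Ax-Ax'\|_\infty=\|x-x'\|$ for all $x,x'\in\Omega$; (Isometry on the training set)}

\quad\textit{(ii) if $G$ is $L$-Lipschitz and $\max_{x\in\Omega}\|G(Ax)-x\|$ is at most the smallest distance between two signals of $\Omega$, then}
\[
L\geq\frac{(\log n)^{2/3}}{(\log\log n)^{6}}.\qquad\textit{(Loss of robustness)}
\]
\textit{In particular, \eqref{main} holds.}

The convention $M\leq N$ of \cite{JAW} can be met by adjoining to the signal space, in an $\ell_1$ direct sum, coordinates on which $A$ vanishes. Theorem~1 follows from Property~1 and the next result.

\textbf{Theorem 2.}
\textit{Let $m$ be a sufficiently large integer and $R=2^m$. There is a finite metric space $X$, with smallest nonzero distance $1$ and $\log|X|\leq m^7R^{3/2}$, every $(L,R)$-smoothing of which has $L\geq R/(25m)$.}

Real-valued functions always extend with no loss. Theorem~2 shows that the loss returns if the extension must depend linearly on the labels, as it does in kernel interpolation.

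\textbf{Corollary 1.}
\textit{For every sufficiently large $n$ there is a set of at most $n$ points in a finite metric space such that every linear operator extending real functions from this set multiplies the Lipschitz constant of some function by at least $(\log n)^{2/3}/(\log\log n)^6$.}

The rest of this section constructs $X$ and states the lemmas behind Theorem~2. Throughout, $m$ is large and
\begin{equation}
\begin{gathered}
R=2^m,\qquad T=10R,\qquad d=R^6,\qquad p=R^4,\qquad \Delta=150mR,\\
D=\lceil20\sqrt{mR}\,\rceil,\qquad a=4mD,\qquad k=20000\,m^2\Delta,\qquad K=ak .
\end{gathered}
\label{param}
\end{equation}
Note that $K=O(m^{9/2}R^{3/2})$, so $K\leq R^{1.6}$.

\textbf{Ladders.}
The elements of $[K]$ are called lamps. For $h\in\R^K$ and $J\subseteq[K]$, write $h(J)=\sum_{l\in J}h_l$.

A \emph{ladder graph} is a finite $d$-regular graph $B$ with a proper edge coloring by $[d]$ and a height function $H_\beta:[K]\to[a]$ at every vertex $\beta$. We write $\beta e$ for the neighbor of $\beta$ along color $e$, and $\dist_B$ for the graph distance, which may be infinite. We require that

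\begin{itemize}
\item each \emph{rung} $H_\beta^{-1}(t)$ has $k$ lamps;
\item in passing from $\beta$ to $\beta e$, for each $t<a$, a set $U_t$ of $k/4$ lamps moves from height $t$ to $t+1$, and a set $V_{t+1}$ of $k/4$ lamps moves from height $t+1$ to $t$; no other lamp changes height.
\end{itemize}

A \emph{band} is a set $I_{s,t}=\{l:s\leq H_\beta(l)\leq t\}$. For $1\leq s<t\leq a$, put $U_{s,t}=U_s\cup\dots\cup U_{t-1}$ and $V_{s,t}=V_{s+1}\cup\dots\cup V_t$. The \emph{test sets at $\beta$} are the bands and the sets $U_{s,t},V_{s,t}$ for all colors $e$. There are at most $(d+1)a^2$ of them. Define
\begin{align*}
\bias_{\beta,e}(h)&\triangleq\max_{s<t}\max\Big\{\big|h(U_{s,t})-\tfrac14h(I_{s,t-1})\big|,\ \big|h(V_{s,t})-\tfrac14h(I_{s+1,t})\big|\Big\},\\
\spread_\beta(h)&\triangleq\max_t h(I_{t,t})-\min_t h(I_{t,t}),\\
\High(\beta)&\triangleq I_{a-D+1,\,a},\qquad \Low(\beta)\triangleq I_{1,\,a-2D}.
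\end{align*}

\textbf{Lemma 1.}
\textit{There is a ladder graph $B$ such that}

\quad\textit{(i) the girth of $B$ exceeds $T$, and $\log|B|\leq2K\log K$;}

\quad\textit{(ii) for every $\beta$ and every $h\in[0,4]^K$, at most $p$ colors $e$ have $\bias_{\beta,e}(h)>\Delta/2$; (Balance)}

\quad\textit{(iii) for every walk of at most $T$ steps from a vertex $\beta$, at most $T$ lamps of $\High(\beta)$ belong to $\Low(\beta')$ for some vertex $\beta'$ of the walk. (Insulation)}

We fix such a graph. The next lemma says that a vector distributed unevenly over the rungs is biased at one of the two ends of every incident edge.

\textbf{Lemma 2.}
\textit{If $\bias_{\beta,e}(h)\leq2\Delta$ and $\bias_{\beta e,e}(h)\leq2\Delta$, then $\spread_\beta(h)\leq48\Delta$.}

\textbf{The space.}
A state consists of $m+1$ positions in $B$ and $m$ registers, each holding one bit per lamp:
\[
X\triangleq B^{m+1}\times(\{0,1\}^K)^m,\qquad u=(\beta_0,\dots,\beta_m;\,z_1,\dots,z_m).
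\]
Addition of binary vectors modulo 2 is denoted by $\oplus$, and products of vectors are coordinatewise. For $\beta\in B$ and $\sigma\in[d]$, let $w(\beta,\sigma)\in\{0,1\}^K$ be a \emph{pattern}, to be chosen in Lemma~3. There are two kinds of moves.

\begin{itemize}
\item A \emph{step of level $j$}, for $0\leq j\leq m$ and $e\in[d]$, replaces $\beta_j$ by $\beta_je$. Its length is $2^j$.
\item A \emph{write of level $i$}, for $1\leq i\leq m$ and $\sigma\in[d]$, replaces $z_i$ by
\begin{equation}
z_i\oplus w(\beta_{i-1},\sigma)\mathbf 1_{W},\qquad W=\Low(\beta_i)\cap\dots\cap\Low(\beta_m).
\label{write}
\end{equation}
Its length is $2^i$.
\end{itemize}

Every move is an involution of $X$. Each set $\Low(\beta)$ omits $2Dk=K/(2m)$ lamps, so $|W|\geq K/2$ in \eqref{write}. Let $\rho(u,v)$ be the minimum of $5R^2$ and the least total length of a sequence of moves from $u$ to $v$.

\textbf{Code lengths.}
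A single write can change a constant fraction of the bits in a register. The number of bits in which two registers differ is therefore not stable under short moves. We use instead the number of bits needed to encode the difference, apportioned among the lamps.

Fix $i\in[m]$. A \emph{context} is a tuple $\kappa=(\beta_{i-1},\dots,\beta_m)$. An \emph{$i$-move} is a step of level at least $i-1$ or a write of level $i$. The $i$-moves act on pairs $\xi=(\kappa,z)$, with $z\in\{0,1\}^K$ in the role of $z_i$. A sequence of $i$-moves \emph{avoids} $\beta^*\in B$ if it performs no write while $\beta_{i-1}=\beta^*$. A set $J$ is \emph{local to $\xi$} if it is a test set at a vertex within distance $T$ of the coordinate $\beta_i$ of $\xi$.

\textbf{Lemma 3.}
\textit{There are patterns, and vectors $\lambda(\xi)=\lambda^{i,\beta^*}(\xi)\in[0,4]^K$ for all $i\in[m]$, $\beta^*\in B$ and $\xi=(\kappa,z)$, such that}

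\quad\textit{(i) $\lambda(\xi)(J)\leq\lambda(\xi')(J)+\Delta$ if $J$ is local to $\xi$ and $\xi'$ is reached from $\xi$ by at most $T$ $i$-moves avoiding $\beta^*$; (Stability)}

\quad\textit{(ii) $\lambda(\xi)(J)\leq|J|/10+4z(J)+\Delta$ if $J$ is local to $\xi$; (Sparse parts compress)}

\quad\textit{(iii) for each $W\subseteq[K]$ with $|W|\geq K/2$, at most $p$ values of $\sigma$ satisfy}
\[
\lambda\big(\kappa,\ z\oplus w(\beta^*,\sigma)\mathbf 1_W\big)([K])\leq K/4.\qquad\textit{(Unseen patterns do not compress)}
\]

We fix these patterns and vectors. Two states $u,v$ are \emph{$j$-near} if $\dist_B(\beta_j(u),\beta_j(v))\leq4R$, and \emph{$j$-far} otherwise. For $1\leq i\leq t\leq m$, define
\begin{align*}
z_i(u,v)&\triangleq z_i(u)\oplus z_i(v),\\
h^{i,t}(u,v)&\triangleq z_i(u,v)\,\mathbf 1_{\High(\beta_t(u))},\\
\lambda^i(u,v)&\triangleq\lambda^{i,\beta_{i-1}(u)}\big((\beta_{i-1}(v),\dots,\beta_m(v)),\ z_i(u,v)\big).
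\end{align*}
Consider the following sets of pairs $(u,v)$, where $j\in[m]$ and, in the second line, $1\leq i\leq t\leq m$ and $|j-t|=1$:
\begin{equation}
\begin{aligned}
\cR^{0}&:\ \ 0\text{-near};\\
\cR^{\mathrm{high}}(i,t,j)&:\ \ t\text{-near, and }\spread_{\beta_j(u)}(h^{i,t}(u,v))>48\Delta;\\
\cR^{\mathrm{code}}(j)&:\ \ (j-1)\text{-far, }j\text{-near, and }\spread_{\beta_j(u)}(\lambda^j(u,v))>48\Delta;\\
\cR^{\mathrm{write}}(j)&:\ \ (j-1)\text{-far, and }\lambda^j(u,v)([K])\leq K/5.
\end{aligned}
\label{regions}
\end{equation}
Let $\cS_j$ be the family of steps of level $j$, and $\cS'_j$ the family of writes of level $j$.

\textbf{Lemma 4.}
\textit{The set $\cR^0$ is $(\cS_0,1,0)$-transient. The sets $\cR^{\mathrm{high}}(i,t,j)$ and $\cR^{\mathrm{code}}(j)$ are $(\cS_j,p,2^{j+1}R)$-transient. The set $\cR^{\mathrm{write}}(j)$ is $(\cS'_j,p,2^{j+1}R)$-transient.}

\textbf{Lemma 5.}
\textit{Every pair with $\rho(u,v)\leq R^2$ belongs to one of the sets in \eqref{regions}.}

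These two lemmas give Theorem~2. If $L$ is small, $\mu_u$ must assign almost unit weight to a bump of radius $R^2$ around $u$. By Lemma~5 that bump splits into $2m+1$ pieces, each supported near a transient set, and by Property~2 every piece has small average weight.

\section{Comparison with the Square-Root Bounds}\label{comparison}

\textbf{Euclidean norms and restricted isometry}

The loss for $n$ training signals is $O(\sqrt{\log n})$ if the signal norm is Euclidean \cite{JL}, and also if the observation norm is Euclidean \cite{LN}. Theorem~1 shows that general pairs of norms are worse by a power of $\log n$. In particular, neither norm in the theorem can be made Euclidean.

The restricted isometry property \cite{CT} asks that $A$ nearly preserve Euclidean distances between sparse signals, and \cite{JAW} observes that it implies the Lipschitz condition. By Theorem~1(i), in general norms even exact preservation of distances does not prevent the loss.

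\textbf{Linear projections and single expanders}

The method of \cite{JL} takes a net in a subspace of dimension $O(\log n)$ and turns a Lipschitz extension into a linear projection. By the Kadec--Snobar theorem, such a subspace always admits a projection of norm $O(\sqrt{\log n})$. As explained in \cite{NR}, this limits the method to the exponent $1/2$. The example of \cite{NR} is built on one expander. An expander of diameter of order $R^2$ has $2^{\Theta(R^2)}$ vertices and forces a loss of order $R$.

Our space also has diameter of order $R^2$ and forces a loss close to $R$, but it has only $2^{R^{3/2+o(1)}}$ points. Up to powers of $\log R$, each rung needs $R$ lamps, so that one step carries more information across it than $R$ moves can rewrite. Only $\sqrt R$ rungs are needed to insulate the high lamps for $R$ steps, because heights move diffusively. The product of these two numbers is the source of the exponent $2/3$.

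\section{Conclusion}

In general norms, the Lipschitz constant of a training set can understate the Lipschitz constant of every hypothesis that fits it by a factor $(\log n)^{2/3-o(1)}$. Together with \cite{LN}, this gives
\[
\frac{(\log n)^{2/3}}{(\log\log n)^6}\ \leq\ \aex(n)\ \leq\ C\,\frac{\log n}{\log\log n}
\]
for large $n$. We have not optimized the power of $\log\log n$. Whether $\aex(n)=(\log n)^{1-o(1)}$ remains open.

\section*{Appendix}

Besides Brouwer's fixed point theorem and K\"onig's edge coloring theorem, we use two classical results.

\emph{Erd\H os--Sachs} \cite{ES}. For $d\geq2$ and $g\geq3$ there is a $d$-regular graph of girth at least $g$ with at most $4\sum_{t=1}^{g-2}(d-1)^t$ vertices.

\emph{Hoeffding} \cite{Hoe}. If $S$ is the sum of $q$ numbers drawn without replacement from a finite list contained in an interval of length $b$, then
\begin{equation}
\E\exp\big(\tau(S-\E S)\big)\leq\exp(\tau^2qb^2/8)\quad\text{for all }\tau\in\R.
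\label{hoeffding}
\end{equation}
The same bound therefore holds for a sum of independent such variables with $q$ draws in total.

\textbf{Proof of Property 1.}
Give $\widehat X=X\times\{0,1\}$ the metric $\widehat\rho$ in which $X\times\{1\}$ is a copy of $(X,\rho)$ and each $(u,0)$ is attached to $(u,1)$ by an edge of length $r$. Then $\widehat\rho((u,0),(v,0))=\rho(u,v)+2r$ for $u\neq v$. Fix $o\in X$. The map $\iota(\zeta)=\widehat\rho(\zeta,\cdot)-\widehat\rho((o,0),\cdot)$ is an isometry of $\widehat X$ into $\ell_\infty^M$, where $M=2|X|$.

Let $\R^N$ be the space of signed measures on $X$ of total mass zero, with norm $\|\nu\|=\sup\{\nu(g):\|g\|_r\leq1\}$. Write $\mathbf e_u$ for the unit mass at $u$, and put
\[
x_u=\mathbf e_u-\mathbf e_o,\qquad A\nu=\sum_u\nu(\{u\})\,\iota(u,0).
\]
Every coordinate $g$ of $u\mapsto\iota(u,0)$ has $\|g\|_r\leq1$, so $\|A\|\leq1$. Also $Ax_u=\iota(u,0)$. Hence, for $u\neq v$,
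\[
\|x_u-x_v\|\leq\rho(u,v)+2r=\|Ax_u-Ax_v\|_\infty\leq\|x_u-x_v\| .
\]
Given $G$, put $\mu_u=\mathbf e_o+G(\iota(u,1))$. Then $\|\mu_u-\mu_{u'}\|\leq L\rho(u,u')$, and
\[
\|\mu_u-\mathbf e_u\|\leq\|G(\iota(u,1))-G(\iota(u,0))\|+\|G(Ax_u)-x_u\|\leq(L+3)r.
\]
These inequalities give \eqref{smooth} with $L+3$ in place of $L$. \Q

\textbf{Proof of Property 2.}
If $\delta>0$, let $\psi_{u,s}:X\to[0,1]$ be a $(1/\delta)$-Lipschitz function that equals $1$ within distance $\delta$ of $Y(su,s)$ and vanishes at distance $2\delta$ or more. If $\delta=0$, let it be the indicator of $Y(su,s)$. Put $f_{u,s}=g_u\psi_{u,s}$, and let $s$ be uniform in $\cS$.

If $g_u(v)\neq0$, some point of $\cR_u$ is within $\delta$ of $v$. By (T1), $\psi_{u,s}(v)=1$ for all but at most $q$ of the $s$. If $f_{su,s}(v)\neq0$, then $v$ is within $2\delta$ of $Y(u,s)$. By (T2) this happens for at most $q$ of the $s$. Thus
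\[
\|g_u-\E_sf_{u,s}\|_\infty\leq q/d,\qquad\|\E_sf_{su,s}\|_\infty\leq q/d .
\]
Since each $s$ is an involution, $\E_{u,s}\,\mu_{su}(f_{u,s})=\E_u\,\mu_u(\E_sf_{su,s})$. Applying \eqref{tv} twice, and then \eqref{smooth}, gives
\begin{align*}
|\E_u\,\mu_u(g_u)|&\leq\E_{u,s}|\mu_u(f_{u,s})-\mu_{su}(f_{u,s})|+2(1+L)q/d\\
&\leq L\ell\max_{u,s}\|f_{u,s}\|_r+2(1+L)q/d .
\end{align*}
In case (i), $f_{u,s}$ is $((C+1)/\delta)$-Lipschitz. In case (ii), it takes values in $[0,1]$, so $\|f_{u,s}\|_r\leq1/(2r)$. \Q

\textbf{Proof of Lemma 1.}
Let $\Gamma$ be the bipartite double cover of an Erd\H os--Sachs graph of degree $d$ and girth at least $T+1$. Then $\Gamma$ has girth greater than $T$ and at most $8d^T$ vertices. By K\"onig's theorem it has a proper edge coloring by $[d]$.

Call the elements of $[a]\times[k]$ sites, arranged in $a$ rows. For each undirected edge $f$ of $\Gamma$, choose a function $\varepsilon_f$ from sites to $\{-1,0,1\}$ as follows. In each row, $k/4$ sites receive $+1$, $k/4$ receive $-1$, and the others receive $0$. The choices are uniform and independent over rows and edges. Let $\pi_f$ exchange the $j$th site marked $+1$ in row $t$ with the $j$th site marked $-1$ in row $t+1$, for all $j\leq k/4$ and $t<a$, and fix all other sites. This is an involution.

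The vertices of $B$ are the pairs $(\gamma,\theta)$, where $\gamma\in\Gamma$ and $\theta$ is a bijection from lamps to sites. The height of a lamp $l$ is the row of $\theta(l)$. Put $(\gamma,\theta)e=(\gamma e,\pi_f\circ\theta)$, where $f=\{\gamma,\gamma e\}$. This is a ladder graph. It covers $\Gamma$ and has $|\Gamma|\,K!$ vertices, so (i) holds. We show that (ii) and (iii) each fail with probability $o(1)$ as $m\to\infty$.

For (ii), use $\theta$ to regard $h$ as a function on sites. The bias then depends only on this function and on $\varepsilon_f$. Fix $\gamma$, and fix $h$ with values in $[0,4]$ that are multiples of $1/K$. Each of $h(U_{s,t})$ and $h(V_{s,t})$ is a sum of at most $K$ draws, made without replacement in independent rows. Its mean is a quarter of the sum over the corresponding band. By \eqref{hoeffding}, the bias of a given color exceeds $R$ with probability at most
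\[
2a^2\exp\big(-R^2/(8K)\big)\leq d^{-2}.
\]
The edges at $\gamma$ are independent, so this happens for $p$ or more colors with probability at most $\binom dp d^{-2p}\leq d^{-p}$. There are at most $|\Gamma|(4K+1)^K\leq2^{R^3}$ choices of $\gamma$ and $h$, and $2^{R^3}d^{-p}=o(1)$. Rounding a general $h$ to multiples of $1/K$ changes the bias by at most $2$, and $R+2\leq\Delta/2$. This gives (ii).

For (iii), it suffices to consider walks of exactly $T$ steps. Fix such a walk in $\Gamma$. By the girth bound it traces a tree with at most $T$ edges, which we root at the starting point. Since the $\pi_f$ are involutions, the site occupied by a lamp depends only on its starting site and on the current vertex of the tree.

Suppose a lamp is high at the root and low at some vertex. The path to that vertex contains a segment along which the height goes from $a-D$ to $a-2D$ and stays between these values. This segment does not meet rows $1$ and $a$. So on each of its edges $f$, the height changes by the value of $\varepsilon_f$ at the site occupied before crossing $f$, and these values add up to $-D$.

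Now fix $T$ distinct starting sites and, for each of them, a segment of the tree directed away from the root. Let $S$ be the total of the values just described, over all $T$ segments. Reveal the functions $\varepsilon_f$ outward from the root. When $\varepsilon_f$ is revealed, the sites at which it is to be evaluated are already determined. They are distinct, and there are at most $T$ of them. Applying \eqref{hoeffding} conditionally at each edge gives $\E\exp(-\tau S)\leq\exp(\tau^2T^2/2)$. With $\tau=D/T$,
\[
\Pr[S\leq-DT]\leq\exp(-D^2/2)\leq\exp(-200mR).
\]
The number of choices of walk, starting sites and segments is at most
\[
|\Gamma|\,d^T K^T(T+1)^{2T}\leq R^{17T}=2^{170mR}.
\]
A failure of (iii) gives $S=-DT$ for one of these choices, so it has probability $o(1)$. \Q

\textbf{Proof of Lemma 2.}
Put $b=2\Delta$. Let $S_t$ and $S'_t$ be the sums of $h$ over rung $t$ at $\beta$ and at $\beta e$. On the way back from $\beta e$ to $\beta$, the lamps that move up from height $t$ are those of $V_{t+1}$, and the lamps that move down from height $t+1$ are those of $U_t$. For $s<t$, estimating $h(V_{s,t})$ and $h(U_{s,t})$ from both ends of the edge therefore gives
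\[
\Big|\sum_{j=s}^{t-1}S'_j-\sum_{j=s+1}^{t}S_j\Big|\leq8b,\qquad
\Big|\sum_{j=s+1}^{t}S'_j-\sum_{j=s}^{t-1}S_j\Big|\leq8b .
\]
Subtracting, we obtain for all $s,t$
\begin{equation}
|(S_s+S'_s)-(S_t+S'_t)|\leq16b .
\label{flux}
\end{equation}
Each $h(U_t)$ and $h(V_t)$ is within $b$ of $S_t/4$. With the convention $S_0=S_1$ and $S_{a+1}=S_a$, it follows that
\[
\big|S'_t-\tfrac12S_t-\tfrac14(S_{t-1}+S_{t+1})\big|\leq4b .
\]
Choose $s$ with $S_s$ largest and $t$ with $S_t$ smallest. Then $S'_s\geq(S_s+S_t)/2-4b$ and $S'_t\leq(S_s+S_t)/2+4b$. So $S'_s-S'_t\geq-8b$, and \eqref{flux} gives $S_s-S_t\leq24b=48\Delta$. \Q

\textbf{Proof of Lemma 3.}
Let $\mathcal P$ be the set of probability distributions $P$ on $\{0,1\}^K$ that satisfy $P(z_{\leq l})\geq P(z_{<l})/16$ for all $z$ and $l$. It is compact and convex, and the conditional probabilities $P(z_l\mid z_{<l})$ are continuous on it. It contains the distribution $Q_0$ of independent bits that equal $1$ with probability $1/16$. For $P,Q\in\mathcal P$ and $J\subseteq[K]$, define their \emph{splice}, again an element of $\mathcal P$, by
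\[
[P,Q,J](z)\triangleq\prod_{l\notin J}P(z_l\mid z_{<l})\prod_{l\in J}Q(z_l\mid z_{<l}).
\]

Fix $i$, $\beta^*$ and, for now, arbitrary patterns. Consider a family $(P_\kappa)$ of elements of $\mathcal P$ indexed by contexts. A sequence of $i$-moves sends $(\kappa,z)$ to $(\kappa',z\oplus\zeta)$, where $\kappa'$ and $\zeta$ do not depend on $z$. The \emph{competitors} of $\kappa$ are $Q_0$ and the distributions $z\mapsto P_{\kappa'}(z\oplus\zeta)$, one for each sequence of at most $T$ $i$-moves from $\kappa$ that avoids $\beta^*$. They all lie in $\mathcal P$.

There are at most $(m+2)d\leq R^7$ $i$-moves. So the number of pairs $(Q,J)$, with $Q$ a competitor and $J$ a local set, is at most
\[
R^{7(T+1)}\cdot d^{T+1}(d+1)a^2\leq R^{15T}=2^\Delta .
\]
Replace each $P_\kappa$ by the average of $[P_\kappa,Q,J]$ over these pairs. This is a continuous map from a finite power of $\mathcal P$ to itself, so by Brouwer's theorem it has a fixed point. The map does not involve the patterns $w(\beta^*,\cdot)$. We choose the fixed point as a function of the other patterns only, and set
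\[
\lambda(\kappa,z)_l\triangleq-\log P_\kappa(z_l\mid z_{<l})\in[0,4].
\]
At the fixed point, $P_\kappa(z)\geq2^{-\Delta}[P_\kappa,Q,J](z)$ for every pair $(Q,J)$. Cancelling the factors with $l\notin J$ gives
\[
\lambda(\kappa,z)(J)\leq\Delta-\sum_{l\in J}\log Q(z_l\mid z_{<l}).
\]
For $Q(z)=P_{\kappa'}(z\oplus\zeta)$ this is (i). For $Q=Q_0$ it gives (ii), since $\log(16/15)<1/10$.

To obtain (iii), choose all patterns independently and uniformly. Fix $i,\beta^*,\kappa,z,W$, and condition on the patterns at vertices other than $\beta^*$. This determines $P_\kappa$. Since $\lambda(\kappa,z')([K])=-\log P_\kappa(z')$, at most $2^{K/4}$ vectors $z'$ have $\lambda(\kappa,z')([K])\leq K/4$. The $d$ vectors $z\oplus w(\beta^*,\sigma)\mathbf 1_W$ are independent, and each is uniform on at least $2^{K/2}$ points. Each is therefore one of those $z'$ with probability at most $2^{-K/4}\leq d^{-2}$. The probability that $p$ or more of them are is at most $d^{-p}$. There are at most $m|B|^{m+2}4^K\leq2^{R^3}$ choices of $i,\beta^*,\kappa,z,W$, so some choice of patterns satisfies (iii) for all of them. \Q

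\textbf{Proof of Lemma 4.}
The assertion about $\cR^0$ is the Example applied to the coordinate $\beta_0$, since the girth of $B$ exceeds $8R+2$. For the other sets we need two stability facts.

(S1) \emph{If $i\leq t$, the states $u,v$ are $t$-near, and $\rho(v,v')\leq2^{t+2}R$, then $h^{i,t}(u,v)$ and $h^{i,t}(u,v')$ differ in at most $T$ coordinates.}

Since $2^{t+2}R<5R^2$, there is a sequence of moves of length $\rho(v,v')$ from $v$ to $v'$. It has at most $4R$ steps of level $t$. Preceded by a shortest path from $\beta_t(u)$ to $\beta_t(v)$, these steps form a walk of at most $8R\leq T$ steps from $\beta_t(u)$. Because $i\leq t$, the writes of level $i$ change only lamps that are low at some vertex of this walk. Lemma~1(iii) gives (S1).

(S2) \emph{If $u,v$ are $(j-1)$-far and $\rho(v,v')\leq2^{j+1}R$, then}
\[
|\lambda^j(u,v)(J)-\lambda^j(u,v')(J)|\leq\Delta
\]
\emph{for $J=[K]$. If also $\dist_B(\beta_j(u),\beta_j(v))\leq4R+1$, this holds for every test set $J$ at $\beta_j(u)$.}

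A shortest sequence of moves from $v$ to $v'$ contains at most $4R$ $j$-moves. These carry the pair $(\kappa,z)$ used in the definition of $\lambda^j(u,v)$ to the one used for $\lambda^j(u,v')$, and the other moves do not affect that pair. The coordinate $\beta_{j-1}$ starts more than $4R$ steps from $\beta^*=\beta_{j-1}(u)$, so the sequence and its reverse both avoid $\beta^*$. The set $[K]$ is a band at every vertex. In the second case, $\beta_j(u)$ is within $6R+1\leq T$ of both $\beta_j(v)$ and $\beta_j(v')$. Thus $J$ is local to both pairs, and Lemma~3(i), applied in both directions, gives (S2).

We treat $\cR^{\mathrm{high}}(i,t,j)$ and $\cR^{\mathrm{code}}(j)$ together. For the first, let $h=h^{i,t}$, and call $(u,v)$ \emph{eligible} if it is $t$-near. For the second, let $h=\lambda^j$, and call $(u,v)$ eligible if it is $(j-1)$-far and $\dist_B(\beta_j(u),\beta_j(v))\leq4R+1$. For the step $s\in\cS_j$ of color $e$, put
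\[
Y(u,s)=\{v:\ (u,v)\text{ is eligible and }\bias_{\beta_j(u),e}(h(u,v))>2\Delta\}.
\]
In both cases $h(u,v)$ does not depend on $\beta_j(u)$, so $h(su,v)=h(u,v)$.

Let $(u,v)$ belong to the set under consideration. Then $(su,v)$ is eligible for every $s\in\cS_j$. By Lemma~1(ii), all but at most $p$ colors satisfy $\bias_{\beta_j(u),e}(h(u,v))\leq\Delta/2$. The spread exceeds $48\Delta$, so for each such color Lemma~2 gives $\bias_{\beta_j(u)e,e}(h(su,v))>2\Delta$. This is (T1).

Next let $u,v'$ be arbitrary, and suppose that $v'$ is within $2^{j+1}R$ of some $v\in Y(u,s)$. In the first case (S1) applies because $j\leq t+1$, and in the second case (S2) applies. Since $T\leq\Delta$, in both cases the sums of $h(u,v)$ and $h(u,v')$ over any test set at $\beta_j(u)$ differ by at most $\Delta$. Hence
\[
\bias_{\beta_j(u),e}(h(u,v'))>2\Delta-\tfrac54\Delta>\Delta/2 .
\]
The vector $h(u,v')\in[0,4]^K$ does not depend on $e$, so Lemma~1(ii) allows at most $p$ such colors. This is (T2).

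Finally, for $s\in\cS'_j$, put $Y(u,s)=\{v:(su,v)\in\cR^{\mathrm{write}}(j)\}$. Then (T1) holds because $s$ is an involution. Suppose that $v'$ is within $2^{j+1}R$ of $Y(u,s)$, where $s$ is the write with index $\sigma$. By (S2),
\[
\lambda^j(su,v')([K])\leq K/5+\Delta\leq K/4 .
\]
Let $\beta^*=\beta_{j-1}(u)$, let $\kappa$ be the context of $v'$, and let $W$ be the set in \eqref{write} for the state $u$ and level $j$. None of these depends on $\sigma$, and
\[
\lambda^j(su,v')=\lambda^{j,\beta^*}\big(\kappa,\ z_j(u,v')\oplus w(\beta^*,\sigma)\mathbf 1_W\big).
\]
By Lemma~3(iii) there are at most $p$ such $\sigma$. This is (T2). \Q

\textbf{Proof of Lemma 5.}
If $\spread_\beta(h)\leq48\Delta$, the average of all $a$ rung sums and the average of the top $D$ rung sums differ by at most $48\Delta$. Since $a=4mD$, this means that
\begin{equation}
\big|h([K])-4m\,h(\High(\beta))\big|\leq48a\Delta .
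\label{even}
\end{equation}

Suppose that $\rho(u,v)\leq R^2$ and that $(u,v)$ lies in none of the sets \eqref{regions}. A shortest sequence of moves from $u$ to $v$ has at most $R$ steps of level $m$, so the pair is $m$-near. It is $0$-far because it is not in $\cR^0$. Hence there is an $i\in[m]$ such that the pair is $(i-1)$-far and is $t$-near for all $t\geq i$.

For $i\leq t\leq m$, let $\eta_t=h^{i,t}(u,v)([K])$. This is the number of lamps of $\High(\beta_t(u))$ at which $z_i(u)$ and $z_i(v)$ differ. Since $h^{i,m}(u,u)=0$, (S1) gives $\eta_m\leq T$.

Let $i\leq t<m$. The pair lies in neither $\cR^{\mathrm{high}}(i,t,t+1)$ nor $\cR^{\mathrm{high}}(i,t+1,t)$. So \eqref{even} applies to $h^{i,t}(u,v)$ at $\beta_{t+1}(u)$, and to $h^{i,t+1}(u,v)$ at $\beta_t(u)$. The term $h(\High(\beta))$ is the same in both applications: it counts the differing lamps in $\High(\beta_t(u))\cap\High(\beta_{t+1}(u))$. Therefore $|\eta_t-\eta_{t+1}|\leq96a\Delta$, and
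\[
\eta_i\leq T+96ma\Delta\leq100ma\Delta .
\]

The set $J=\High(\beta_i(u))$ has $K/(4m)$ lamps, and it is a band at a vertex within $4R$ of $\beta_i(v)$. By Lemma~3(ii),
\[
\lambda^i(u,v)(J)\leq\frac K{40m}+400ma\Delta+\Delta .
\]
The pair is not in $\cR^{\mathrm{code}}(i)$, so \eqref{even} applies to $\lambda^i(u,v)$ at $\beta_i(u)$. Since $K=20000\,m^2a\Delta$,
\[
\lambda^i(u,v)([K])\leq4m\,\lambda^i(u,v)(J)+48a\Delta\leq\frac K{10}+1700\,m^2a\Delta\leq\frac K5 .
\]
Thus $(u,v)\in\cR^{\mathrm{write}}(i)$, a contradiction. \Q

\textbf{Proof of Theorem 2.}
The smallest nonzero distance in $X$ is $1$, attained by the steps of level $0$. By Lemma~1(i) and \eqref{param},
\[
\log|X|\leq2(m+1)K\log K+mK=O(m^{13/2}R^{3/2}),
\]
which is at most $m^7R^{3/2}$ for large $m$.

Let $(\mu_u)$ be an $(L,R)$-smoothing. We may assume $L\leq R$. Put $\delta_j=2^jR$ and $q=3mp$. For each $j\in[m]$ we have two transient sets of level $j$. The first is the union of $\cR^{\mathrm{code}}(j)$ with the at most $2m$ sets $\cR^{\mathrm{high}}(i,t,j)$; by Lemma~4 it is $(\cS_j,q,2\delta_j)$-transient. The second is $\cR^{\mathrm{write}}(j)$, which is $(\cS'_j,q,2\delta_j)$-transient.

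List these sets as $\cR^1,\dots,\cR^{2m}$ in order of nonincreasing level. If $\cR^t$ has level $j$, put
\[
\varphi^t_u(v)=\max\{0,\,1-\rho(v,\cR^t_u)/\delta_j\}.
\]
Put also $g_u(v)=\max\{0,\,1-\rho(u,v)/R^2\}$. We have
\[
g_u=g^0_u+\sum_{t=1}^{2m}g^t_u,\qquad
g^t_u\triangleq g_u\,\varphi^t_u\prod_{1\leq s<t}(1-\varphi^s_u),\qquad
g^0_u\triangleq g_u\prod_{s=1}^{2m}(1-\varphi^s_u).
\]
If $\cR^t$ has level $j$, then $g^t_u$ vanishes at distance more than $\delta_j$ from $\cR^t_u$. All its factors take values in $[0,1]$, so its Lipschitz constant is at most
\[
\frac1{R^2}+\sum_{j'=j}^m\frac2{\delta_{j'}}\leq\frac5{\delta_j}.
\]
Property~2(i), with $\ell=2^j$, gives
\[
|\E_u\,\mu_u(g^t_u)|\leq6L/R+2(1+R)q/d\qquad(1\leq t\leq2m).
\]
By Lemma~5, $g^0_u$ vanishes outside $\cR^0_u$. Property~2(ii), with $\ell=1$, gives
\[
|\E_u\,\mu_u(g^0_u)|\leq L/(2R)+2(1+R)q/d .
\]
On the other hand, $g_u(u)=1$ and $\|g_u\|_R\leq R^{-2}$, so \eqref{smooth} gives $\mu_u(g_u)\geq1-L/R$. Adding up,
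\[
1\leq\Big(12m+\frac32\Big)\frac LR+\frac{2(2m+1)(1+R)q}{d}.
\]
The last term is $O(m^2/R)$, hence at most $1/2$ for large $m$. Therefore $L\geq R/(24m+3)\geq R/(25m)$. \Q

\textbf{Proof of Theorem 1.}
Let $m$ be the largest integer with $m^72^{3m/2}\leq\log n$, and let $R=2^m$. Then $m\leq\log\log n$ and $(m+1)^7(2R)^{3/2}>\log n$. So, for an absolute constant $c>0$ and all large $n$,
\begin{equation}
\frac R{25m}\ \geq\ c\,\frac{(\log n)^{2/3}}{(\log\log n)^{17/3}}\ \geq\ \frac{(\log n)^{2/3}}{(\log\log n)^{6}}+3 .
\label{final}
\end{equation}
The space $X$ of Theorem~2 has at most $n$ points. Apply Property~1 with $r=R$, and let $\Omega=\{x_u:u\in X\}$. Then (i) holds, and so $\|A\|=1$. The smallest distance in $\Omega$ is $2R+1\leq3R$. A hypothesis as in (ii) therefore yields an $(L+3,R)$-smoothing, and (ii) follows from Theorem~2 and \eqref{final}. The map $Ax\mapsto x$ is $1$-Lipschitz on $A\Omega$, and (ii) applies to each of its Lipschitz extensions to $\ell_\infty^M$. This proves \eqref{main}. \Q

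\textbf{Proof of Corollary 1.}
Take $X$ and $R$ as in the proof of Theorem~1, and consider the subset $X\times\{0\}$ of the space $\widehat X$ from the proof of Property~1, with $r=R$. The Lipschitz constant of a function $g$ on this subset is $\|g\|_R$. Let $F$ be a linear extension operator that multiplies Lipschitz constants by at most $L$. It maps the constant $1$ to the constant $1$. Hence $\mu_u(g)=(Fg)(u,1)$ defines signed measures of total mass one, and they satisfy \eqref{smooth}. Theorem~2 and \eqref{final} give the result. \Q

\small
\begin{thebibliography}{99}

\bibitem{CKR} G.~C\u alinescu, H.~Karloff and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.} 34 (2005), 358--372.

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.

\bibitem{CZ} Q.~Chen and W.~Zhu. Almost tight hardness of approximation for 0-extension. arXiv:2611.33928, 2026.

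\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Optimal stable nonlinear approximation. arXiv:2009.09907, 2020.

\bibitem{ES} P.~Erd\H os and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12 (1963), 251--257.

\bibitem{FSSW} Y.~Freund, R.~Schapire, Y.~Singer and M.~Warmuth. Using and combining predictors that specialize. \emph{Proc. 29th ACM STOC} (1997), 334--343.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{JAW} H.~Jiang, J.-H.~Ahn and X.~Wang. Lipschitz learning for signal recovery. arXiv preprint, October 2019.

\bibitem{JL} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26 (1984), 189--206.

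\bibitem{JLS} W.~B.~Johnson, J.~Lindenstrauss and G.~Schechtman. Extensions of Lipschitz maps into Banach spaces. \emph{Israel J. Math.} 54 (1986), 129--138.

\bibitem{Kir} M.~D.~Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22 (1934), 77--108.

\bibitem{LN} J.~R.~Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160 (2005), 59--95.

\bibitem{NR} A.~Naor and Y.~Rabani. On Lipschitz extension from finite subsets. \emph{Israel J. Math.} 219 (2017), 115--161.

\bibitem{NaorRen} A.~Naor and K.~Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. arXiv:2502.10543, 2025.

\bibitem{ST} R.~Schwartz and N.~Tur. The metric relaxation for 0-extension admits an $\Omega(\log^{2/3}k)$ gap. arXiv:2104.11670, 2021.

\end{thebibliography}

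\end{document}
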